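\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cu}{\check{u}}
\newcommand{\du}{\partial^{u}_D}
\newcommand{\dus}{\partial^{us}_D}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dist}{dist}

\title{Necessary Optimality Conditions for Multiobjective Fractional
Bilevel Problems: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper concerns the Karush--Kuhn--Tucker conditions stated by Lara, Pandey and Singh for multiobjective fractional bilevel problems with possibly discontinuous data. Their theorem is false as printed, for three independent reasons, each shown here by an example in the plane. We prove the corrected theorem by one projection onto a closed convex set, with no scalarization, chain rule or semicontinuity assumption. Its constraint qualification is the inclusion on which the original argument relies, and we show that this inclusion cannot be weakened.
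\end{abstract}

\section{Introduction}

A bilevel program models a leader whose choices are constrained by the optimal response of a follower. Its feasible set is given only implicitly, so optimality conditions are usually obtained by describing that set through inequalities and applying a nonsmooth multiplier rule.

Let $\cF_k,\cG_k$ ($k=1,\dots,n$), $\cH_j$ ($j\in J:=\{1,\dots,p\}$), $\phi_s$ ($s\in S:=\{1,\dots,q\}$) and $f$ be real functions on $\R^{n_1}\times\R^{n_2}$, and put $\Phi_k:=\cF_k/\cG_k$. We consider
\[
(\mathrm A):\quad
\begin{cases}
\R^n_+\text{-}\min\limits_{x,y}\ \big(\Phi_1(x,y),\dots,\Phi_n(x,y)\big)\\
\text{s.t. }\ \cH_j(x,y)\le 0\ \ (j\in J),\quad y\in\mathfrak B(x),
\end{cases}
\]
where $\mathfrak B(x)$ is the set of minimizers of $f(x,\cdot)$ over
\[
Y(x):=\{y\in\R^{n_2}:\ \phi_s(x,y)\le 0\ \ (s\in S)\}.
\]
The feasible set of (A) is denoted by $\cM$. On $\cM$ we require $\cF_k\ge0$ and $\cG_k>0$.

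Gadhi and Dempe \cite{GD} proposed to express the follower's optimality through a max-min function $\Psi$, and Lafhim et al.\ \cite{LGHR} combined this with an Abadie constraint qualification. To treat discontinuous functions, Dempe and Pilecka \cite{DP} restricted the convexificators of Jeyakumar and Luc \cite{JL} to directions of continuity. These directional convexificators were later applied to equilibrium constraints by Gadhi and Ohda \cite{GO} and to switching constraints by Gadhi and Amrani Zerrifi \cite{GA}. For corrections of other multiplier rules based on convexificators, see \cite{G,GI}.

Lara, Pandey and Singh \cite{LPS} brought these tools together for problem (A). Their principal result, \cite[Theorem 3.4]{LPS}, is a multiplier rule for local weak Pareto solutions. Its proof, the only one we know, scalarizes the objectives by a signed distance function, applies a separation lemma, and recovers the individual objectives through a chain rule whose proof is omitted.

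That theorem cannot be proved verbatim, because it is false. There are three obstructions.
\begin{enumerate}
\item Convex hulls are missing from its conclusion (Example \ref{ex:hull}).
\item Its proof uses an identity between two cones of directions that can fail even for a compact convex feasible set (Example \ref{ex:cone}).
\item A solution of (A) need not solve the single-level problem defined by $\Psi$ (Example \ref{ex:red}).
\end{enumerate}
In the last two examples the conclusion fails even with the convex hulls restored.

We prove the corrected statement, Theorem \ref{thm:main}, directly from the definitions. It applies whenever the hypotheses of \cite{LPS} hold and the steps in items 2 and 3 are valid. Moreover, by Theorem \ref{thm:sharp}, it contains every correction that can be made by strengthening the assumptions on the constraints and on the cone of continuity directions. Table \ref{tab} compares the two proofs.

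\begin{table}[ht]
\centering
\begin{tabular}{|p{3.1cm}|p{4.2cm}|p{3.4cm}|}
\hline
\textbf{Step} & \textbf{Lara et al.\ \cite{LPS}} & \textbf{This paper}\\ \hline
Combining the objectives & Signed distance scalarization & Convex hull of a union\\ \hline
Separation & Lemma 2.3 & One projection\\ \hline
Recovering the objectives & Chain rule (Lemma 2.2) & Grouping terms\\ \hline
Nonzero objective multiplier & Subdifferential of the signed distance (Lemma 2.1) & Weights sum to one\\ \hline
Semicontinuity & Needed for the chain rule & Not needed\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs}\label{tab}
\end{table}

The ideas in the proof are classical. Replacing a ratio by a difference is the device of Dinkelbach \cite{Din}, also used in \cite{LPS}. Obtaining a common descent direction from a point of least norm is familiar from multiobjective descent methods \cite{FS,Des}. Separation arguments for convexificators under Abadie-type conditions appear, for instance, in \cite{LZ,KS}, and our constraint qualification is a directional form of Zangwill's \cite{Z}. Our contribution is to show that these ideas suffice for (A), together with the counterexamples and the sharpness theorem.

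Section \ref{sec:pre} fixes the notation. Section \ref{sec:nec} contains the multiplier rule and its proof. Section \ref{sec:sharp} shows that the corrections are unavoidable.

\section{Preliminaries}\label{sec:pre}

We write $m:=n_1+n_2$, $u=(x,y)$ and $\cu=(\check x,\check y)$. For $C\subseteq\R^m$, the sets $\co C$, $\cl C$ and $\pos C$ are the convex hull, the closure and the set of finite nonnegative combinations of $C$, and
\[
C^\circ:=\{d:\langle c,d\rangle\le0\ \text{ for all } c\in C\}.
\]
For $\cu\in X\subseteq\R^m$, the contingent cone and the cone of weak feasible directions are
\begin{align*}
T(X,\cu)&:=\{d:\ \exists\, t_i\downarrow0,\ \exists\, d_i\to d,\ \ \cu+t_id_i\in X\},\\
W(X,\cu)&:=\{d:\ \exists\, t_i\downarrow0,\ \ \cu+t_id\in X\}.
\end{align*}
Given a cone $D\ni0$, not necessarily closed or convex, put
\[
T_D(X,\cu):=T(X,\cu)\cap D,\qquad W_D(X,\cu):=W(X,\cu)\cap D,
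\]
and let $N_D(0):=T(D,0)^\circ$, which is a convex cone. The set $X$ is \emph{locally star-shaped} at $\cu$ if, for each $u\in X$, we have $\cu+t(u-\cu)\in X$ for all small $t>0$.

Let $h:\R^m\to\R$. Its \emph{continuity directions} at $\cu$ are the vectors $d$ with $h(\cu+td)\to h(\cu)$ as $t\downarrow0$. They form a cone $D_h\ni 0$. Let $h^-(\cu;d)$ and $h^+(\cu;d)$ be the lower and upper limits of $(h(\cu+td)-h(\cu))/t$ as $t\downarrow0$.

\begin{definition}[see \cite{DP,LPS}]\label{def:conv}
A closed set $\dus h(\cu)\subseteq\R^m$ is a \emph{directional upper semi-regular convexificator} (DUSRCF) of $h$ at $\cu$, relative to $D$, if
\[
h^+(\cu;d)\le\sup\{\langle a,d\rangle:\ a\in\dus h(\cu)\}\quad\text{for all } d\in D.
\]
A \emph{directional upper convexificator} (DUCF) $\du h(\cu)$ is defined in the same way with $h^-$ in place of $h^+$.
\end{definition}

Taking $d=0$ shows that these sets are nonempty. A bounded DUSRCF is compact, and its defining inequality says that, for each fixed $d\in D$,
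\begin{equation}\label{eq:exp}
h(\cu+td)\le h(\cu)+t\max_{a\in\dus h(\cu)}\langle a,d\rangle+o(t)\qquad(t\downarrow0).
\end{equation}

Finally, $\cu\in\cM\cap X$ is a \emph{local weak Pareto solution on $X$} if some neighborhood of $\cu$ contains no $u\in X$ with $\cG_k(u)>0$ and $\Phi_k(u)<\Phi_k(\cu)$ for all $k$. For $X=\cM$ the positivity is automatic, and this is the usual notion for problem (A).

\section{Necessary optimality conditions}\label{sec:nec}

We keep the setting of \cite[Section 3]{LPS}. Fix $\cu\in\cM$ and a neighborhood $U$ of $\check x$, and assume that $\bigcup_{x\in U}Y(x)$ is bounded. Let $\Theta$ be the sum of the closure of this union and the closed unit ball. The function of \cite{GD}, assumed to be real-valued, is
\[
\Psi(x,y):=\sup_{z\in\Theta}\ \min\big\{f(x,y)-f(x,z),\ -\Delta(\phi_1(x,z),\dots,\phi_q(x,z))\big\},
\]
where $\Delta(w):=\dist(w,-\R^q_+)-\dist(w,\R^q\setminus(-\R^q_+))$. Thus $\Delta(w)<0$ exactly when every $w_s<0$, and $\Delta(w)=w$ if $q=1$. The single-level problem $(\mathrm A^*)$ has the objectives of (A) and the feasible set
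\[
E:=\{u:\ \cH_j(u)\le0\ (j\in J),\ \ \phi_s(u)\le0\ (s\in S),\ \ \Psi(u)\le0\}.
\]

All convexificators at $\cu$ are taken relative to the common cone
\begin{equation}\label{eq:D}
D:=\bigcap_{k=1}^nD_{\Phi_k}\cap\bigcap_{j\in J}D_{\cH_j}\cap\bigcap_{s\in S}D_{\phi_s}\cap D_\Psi .
\end{equation}
Throughout this section, $\cF_k$ and $-\cG_k$ have bounded DUSRCFs at $\cu$, while $\cH_j$, $\phi_s$ and $\Psi$ have DUCFs there, possibly unbounded. As in \cite{LPS}, we set
\[
\varphi_k:=\cF_k-\Phi_k(\cu)\,\cG_k,\qquad
\dus\varphi_k(\cu):=\dus\cF_k(\cu)+\Phi_k(\cu)\,\dus(-\cG_k)(\cu),
\]
\[
\Xi:=\bigcup_{j:\,\cH_j(\cu)=0}\du\cH_j(\cu)\ \cup\bigcup_{s:\,\phi_s(\cu)=0}\du\phi_s(\cu)\ \cup\ \du\Psi(\cu)\ \cup\ N_D(0).
\]

\begin{definition}
The Abadie constraint qualification (ACQ) of \cite{LPS} is the inclusion $\Xi^\circ\subseteq T_D(E,\cu)$. We say that the \emph{Zangwill constraint qualification} (ZCQ) holds for a set $X\ni\cu$ if
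\[
\Xi^\circ\subseteq\cl W_D(X,\cu).
\]
\end{definition}

We can now state the main result. The choice $X=\cM$ treats (A) directly, and $X=E$ treats $(\mathrm A^*)$.

\begin{theorem}\label{thm:main}
Let $X$ be $\cM$ or $E$, and let $\cu$ be a local weak Pareto solution on $X$. Suppose that ZCQ holds for $X$ and that $\pos\Xi$ is closed. Then there is $(\xi,\tau,\rho,\eta)\in\R_+^{n+p+q+1}$, with $\xi\neq0$, such that
\begin{align}
0\in{}&\sum_{k=1}^n\xi_k\co\dus\varphi_k(\cu)+\sum_{j\in J}\tau_j\co\du\cH_j(\cu)+\sum_{s\in S}\rho_s\co\du\phi_s(\cu)\notag\\
&+\eta\co\du\Psi(\cu)+N_D(0),\label{eq:kkt}\\
&\tau_j\cH_j(\cu)=0\ \ (j\in J),\qquad\rho_s\phi_s(\cu)=0\ \ (s\in S).\label{eq:cs}
\end{align}
\end{theorem}

\begin{proof}
The set $B:=\co\bigcup_k\dus\varphi_k(\cu)$ is compact. Hence $\sigma(d):=\max_{b\in B}\langle b,d\rangle$ is continuous, and $B+\pos\Xi$ is closed and convex. Let $-d$ be its point of least norm, so that
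\[
\langle b+v,d\rangle\le-\|d\|^2\qquad\text{for all } b\in B,\ v\in\pos\Xi .
\]
Taking $v=0$ gives $\sigma(d)\le-\|d\|^2$. Replacing $v$ by $rv$ and letting $r\to\infty$ gives $d\in\Xi^\circ$.

Suppose that $d\ne0$. By ZCQ and the continuity of $\sigma$, there is $e\in W(X,\cu)\cap D$ with $\sigma(e)<0$. Write \eqref{eq:exp} in the direction $e$ for $\cF_k$ and for $-\cG_k$. The second inequality shows that $\cG_k(\cu+te)>0$ for small $t>0$. Multiplying it by $\Phi_k(\cu)\ge0$, adding the first, and using $\varphi_k(\cu)=0$, we get
\[
\varphi_k(\cu+te)\le t\,\sigma(e)+o(t)<0
\]
for all $k$ and all small $t>0$. Division by $\cG_k(\cu+te)$ yields $\Phi_k(\cu+te)<\Phi_k(\cu)$. Since $\cu+te\in X$ for arbitrarily small $t>0$, this contradicts the optimality of $\cu$.

Thus $d=0$. In other words, $0$ is a convex combination of points of the sets $\dus\varphi_k(\cu)$ plus a nonnegative combination of points of $\Xi$. Group the terms by the set they come from. Take each multiplier to be the sum of the coefficients in its group, and zero if there are none. This gives \eqref{eq:kkt} with $\sum_k\xi_k=1$. Inactive $\cH_j$ and $\phi_s$ contribute no terms, so \eqref{eq:cs} holds.
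\end{proof}

\begin{remark}\label{rem:LPS}
The statement printed as \cite[Theorem 3.4]{LPS} is the following.
\begin{itemize}
\item[(N)] If $\cu$ is a local weak Pareto solution of (A), ACQ holds, $E$ is locally star-shaped at $\cu$, $\pos\Xi$ is closed, and the convexificators are upper semicontinuous (usc) at $\cu$ as maps of the base point, then the conclusion of Theorem \ref{thm:main} holds with every ``$\co$'' deleted.
\end{itemize}
The proof in \cite{LPS} asserts along the way that
\begin{itemize}
\item[(a)] $\cu$ is a local weak Pareto solution on $E$;
\item[(b)] $T_D(E,\cu)=\cl W_D(E,\cu)$.
\end{itemize}
Under (b), ACQ is the same as ZCQ for $E$. So whenever (a) and (b) are true, Theorem \ref{thm:main} applies with $X=E$, and the usc assumption is superfluous. For convex convexificators its conclusion is exactly that of (N).
\end{remark}

The next statement keeps the Abadie form of (N), and gives conditions that can replace (a) and (b). Put $Y^<(x):=\{z:\phi_s(x,z)<0\ (s\in S)\}$.

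\begin{corollary}\label{cor}
Let $\cu$ be a local weak Pareto solution of {\rm(A)}, let $E$ be locally star-shaped at $\cu$, and let $\pos\Xi$ be closed. Suppose that
\begin{itemize}
\item[{\rm(i)}] $\inf_{Y^<(x)}f(x,\cdot)=\inf_{Y(x)}f(x,\cdot)$ for all $x$ near $\check x$;
\item[{\rm(ii)}] $\Xi^\circ\subseteq T\big(E\cap(\cu+D),\cu\big)$.
\end{itemize}
Then the conclusion of Theorem \ref{thm:main} holds.
\end{corollary}

\begin{proof}
For $x$ near $\check x$ we have $Y^<(x)\subseteq\Theta$, so $\Psi(x,y)\le0$ if and only if $f(x,y)\le f(x,z)$ for all $z\in Y^<(x)$. By (i), for $y\in Y(x)$ this means $y\in\mathfrak B(x)$. Hence $E$ and $\cM$ coincide near $\cu$, and $\cu$ is a local weak Pareto solution on $E$.

If $u\in E\cap(\cu+D)$, then $u-\cu\in W_D(E,\cu)$ by star-shapedness. Every element of the contingent cone in (ii) is a limit of positive multiples of such vectors. Therefore ZCQ holds for $E$, and Theorem \ref{thm:main} applies.
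\end{proof}

\begin{remark}
Condition (ii) follows from ACQ if $u-\cu\in D$ for all $u\in E$ near $\cu$, and in particular if the functions in \eqref{eq:D} are continuous at $\cu$. Condition (i) holds if, for $x$ near $\check x$, the function $f(x,\cdot)$ is usc and $Y(x)\subseteq\cl Y^<(x)$. This covers convex lower level problems with Slater points.
\end{remark}

In the following example the objective jumps along feasible directions. In all examples $n_1=n_2=n=q=1$ and $\cu=(0,0)$, and the convexificator of a continuously differentiable function is the singleton of its gradient. We write $\chi(y):=1$ for $y>0$ and $\chi(y):=0$ for $y\le0$.

\begin{example}\label{ex:pos}
Take the lower level data
\begin{equation}\label{eq:low}
f\equiv0,\qquad\phi_1(x,y)=y^2-1.
\end{equation}
Then $\mathfrak B(x)=[-1,1]$ and $\Psi(x,y)=\max_{|z|\le2}\min\{0,1-z^2\}=0$, so $E=\cM$ for any upper level constraints. Let
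\[
\cF_1=1+2x+\chi(y),\quad\cG_1=1+x,\quad\cH_1=-x,\quad\cH_2=-y.
\]
The origin minimizes $\Phi_1$ on $\cM=\R_+\times[0,1]$. Here $D=\R\times\R_-$, the cone $\pos\Xi=\R_-\times\R$ is closed, and $\Xi^\circ=\R_+\times\{0\}=W_D(\cM,\cu)$. So Theorem \ref{thm:main} applies. With $\dus\cF_1(\cu)=\{(2,0)\}$ we have $\dus\varphi_1(\cu)=\{(1,0)\}$, and one may take $\xi_1=\tau_1=1$ and all other multipliers zero.
\end{example}

\section{Sharpness of the assumptions}\label{sec:sharp}

Our second result shows that ZCQ is the weakest constraint qualification for this multiplier rule. For smooth problems, results of this type go back to Gould and Tolle \cite{GT}; see \cite{HR,SV} for several objectives.

Fix $n\ge1$, the functions $f,\cH_j,\phi_s$, and a point $\cu\in\cM$. Fix also a cone $D\ni0$ of common continuity directions of $\cH_j,\phi_s,\Psi$ at $\cu$, and DUCFs of these functions relative to $D$. A family $(\cF_k,\cG_k)_{k=1}^n$, together with bounded DUSRCFs of $\cF_k$ and $-\cG_k$, is \emph{admissible} if $\cF_k\ge0$ and $\cG_k>0$ on $\cM$, the cone in \eqref{eq:D} equals $D$, and $\cu$ is a local weak Pareto solution of (A).

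\begin{theorem}\label{thm:sharp}
Let $\pos\Xi$ be closed. The conclusion of Theorem \ref{thm:main} holds for every admissible family if and only if ZCQ holds for $\cM$. The same is true if only families with convex and usc DUSRCFs are considered.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity, translate so that $\cu=0$, and suppose that some $d_0\in\Xi^\circ$ lies outside the closed cone $\cl W_D(\cM,0)$. We may assume $\|d_0\|=1$. For $c\in(0,1)$, let $Q$ be the closed ball with center $-d_0$ and radius $c$, and put
\[
h(u):=\max_{a\in Q}\langle a,u\rangle=c\|u\|-\langle d_0,u\rangle,\qquad O:=\{u:h(u)<0\}.
\]
A unit vector $u\in O$ satisfies $\|u-d_0\|^2<2-2c$. We can therefore fix $c$ so that $O\cap W_D(\cM,0)=\emptyset$. Let $\kappa$ equal $0$ on $D\setminus(\cM\cap O)$ and $1$ elsewhere, and define
\[
\cF_k:=\exp(h)+\kappa,\qquad\cG_k:=1\qquad(k=1,\dots,n).
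\]

We check that this family is admissible. We have $\cF_k>0$ and $\cF_k(0)=1$. A point $u\in\cM$ with $\cF_k(u)<1$ would satisfy both $u\in O$ and $\kappa(u)=0$, which is impossible. So $0$ is a weak Pareto solution.

If $d\notin D$, then $\kappa(td)=1$ for all $t>0$. If $d\in D$, then $d\notin O$ or $d\notin W(\cM,0)$, and in either case $\kappa(td)=0$ for small $t>0$. Hence $D_{\Phi_k}=D$.

At any point $u$, along any continuity direction $d$ of $\cF_k$ at $u$, we have $\kappa(u+td)=\kappa(u)$ for small $t>0$, because $\kappa$ takes only the values $0$ and $1$. Since $h(u+td)\le h(u)+th(d)$, the ball $\exp(h(u))\,Q$ is a DUSRCF of $\cF_k$ at $u$. It is convex, varies continuously with $u$, and equals $Q$ at $u=0$. For $-\cG_k$ we take $\{0\}$.

If \eqref{eq:kkt} and \eqref{eq:cs} held with $\xi\ne0$, we would have $0=\sum_k\xi_ka_k+v$ with $a_k\in Q$ and $v\in\pos\Xi$. Taking the inner product with $d_0$ gives $0\le(c-1)\sum_k\xi_k<0$, a contradiction.
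\end{proof}

We end with three counterexamples to (N), one for each obstruction listed in the Introduction. In each of them $E$ is convex, hence locally star-shaped, and the convexificators vary continuously near the origin.

\begin{example}[Convex hulls are needed]\label{ex:hull}
Take \eqref{eq:low} with $\cF_1=1+|x|$, $\cG_1=1$ and $\cH_1=-1$. The set $\{(1,0),(-1,0)\}$ is a DUSRCF of $\cF_1$ at every point. The origin is a minimizer on $E=\cM=\R\times[-1,1]$. Moreover, $D=\R^2$, $\Xi=\{0\}$ and $T_D(E,\cu)=\R^2$, so all hypotheses of (N) hold. Its conclusion reads $0\in\xi_1\{(1,0),(-1,0)\}$ with $\xi_1>0$, which is false.
\end{example}

\begin{example}[Assertion (b) fails]\label{ex:cone}
Take \eqref{eq:low} with
\[
\cF_1=1-x+2\chi(y),\qquad\cG_1=1,\qquad\cH_1=x^2-y.
\]
Then $E=\cM=\{(x,y):x^2\le y\le1\}$. Every feasible point other than the origin has $y>0$ and $x\le1$, so $\cF_1\ge2$ there. Since $\cF_1(0,0)=1$, the origin is the unique minimizer.

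The function $\cF_1$ is lower semicontinuous. At every point, its derivative along any continuity direction $d$ is $-d_1$, so the constant set $\{(-1,0)\}$ is a DUSRCF. At the origin,
\[
D=\R\times\R_-,\qquad N_D(0)=\{0\}\times\R_+,\qquad\nabla\cH_1=(0,-1),\qquad\nabla\phi_1=\nabla\Psi=0.
\]
Hence $\pos\Xi=\{0\}\times\R$ is closed. As $T(E,\cu)=\R\times\R_+$, we have
\[
\Xi^\circ=\R\times\{0\}=T_D(E,\cu),
\]
and all hypotheses of (N) hold. However, the first coordinate of \eqref{eq:kkt} reads $0=-\xi_1$. So the conclusion fails, with or without convex hulls. Here $W_D(E,\cu)=\{0\}$, which shows that (b) is false.
\end{example}

\begin{example}[Assertion (a) fails]\label{ex:red}
Let
\[
\cF_1=1-y,\quad\cG_1=1,\quad\cH_1=-y,\quad f=y,\quad\phi_1=\dist(y,[0,1])^2.
\]
Then $Y(x)=[0,1]$, $\Theta=[-1,2]$ and $\cM=\R\times\{0\}$. The objective is constant on $\cM$, so the origin solves (A). We have
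\[
\Psi(x,y)=\max_{-1\le z\le2}\min\{y-z,\ -\dist(z,[0,1])^2\}\le0,
\]
and therefore $E=\R\times[0,1]$, on which the origin is not a local minimizer.

For $y\ge0$, the choice $z=0$ gives $\Psi=0$. For $-2<y<0$, the maximum is attained at the $z\in(-1,0)$ with $y-z=-z^2$, which gives $\Psi=-\frac14\big(1-\sqrt{1-4y}\big)^2$. So all the functions are continuously differentiable near the origin, $D=\R^2$, and $\nabla\phi_1(\cu)=\nabla\Psi(\cu)=0$. The cone $\pos\Xi=\{0\}\times\R_-$ is closed and $\Xi^\circ=\R\times\R_+=T_D(E,\cu)$. All hypotheses of (N) hold, but the second coordinate of \eqref{eq:kkt} reads $0=-\xi_1-\tau_1$, which forces $\xi_1=0$.
\end{example}

\begin{remark}
Repeating the objective turns Examples \ref{ex:cone} and \ref{ex:red} into counterexamples for every $n$. Example \ref{ex:cone} also refutes the first assertion of the strong duality result \cite[Theorem 5.2]{LPS}, since dual feasibility at $\cu$ requires the inclusion in (N). Example \ref{ex:red} concerns the reduction as it is used in \cite{LPS}; we make no claim about the results of \cite{GD} under their own assumptions.
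\end{remark}

\section{Conclusions}

The necessary conditions of \cite{LPS} do not hold as printed. They hold once convex hulls are inserted and the constraint qualification refers to the feasible continuity directions of a set on which the point is optimal. In that form they follow from one projection and the definition of a convexificator, with no semicontinuity assumption. For problem (A), no weaker constraint qualification yields them for all admissible objectives.

\end{document}
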